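# Top-k Selection from Partially Ordered Outcomes under Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of the $\kappa$ best of $K$ options when each option produces random outcomes in a partially ordered set and sampled outcomes can only be compared. We assume that each of the best options stochastically dominates each of the others. For orders of width $w$, a fixed dominance gap of at most $1/4$, and error probability $\delta\le 1/100$, we show that the worst-case number of samples is, up to logarithmic factors,

$$K\log(1/\delta)+\big(K\log(1/\delta)\big)^{1/3}\,w^{2/3}.$$

Racing with the Mann-Whitney statistic has a guarantee quadratic in $w$ for every option, and uniform convergence gives a linear one. Our upper bound is attained by a polynomial-time racing algorithm that knows neither the order, nor its width, nor the gaps. Its dependence on the gaps is polynomial, but is not shown to be optimal. The lower bound holds even for algorithms that know the order and see the outcomes. If every outcome can be compared only once, order $Kw^2\log(1/\delta)$ samples are necessary.

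## 1. Introduction

Suppose that $\kappa$ out of $K$ random variables have to be chosen, and that their realizations are elements of a partially ordered set, such as trajectories of a policy or patient records judged by several criteria. Busa-Fekete et al. (2013, Section 6) extended racing algorithms (Maron & Moore, 1994) to this version of the top-k selection (TKS) problem. Their preference-based race (PBR) compares the sampled outcomes of two options and counts the wins, with half a point for ties and incomparable pairs. It was later used for policy search (Busa-Fekete et al., 2014).

How many samples does incomparability cost, and how much is lost by only comparing outcomes? We measure incomparability by the *width* $w$ of the order. We consider instances in which each of $\kappa$ options stochastically dominates each remaining option, so that all monotone utilities agree on the answer.

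Fix the dominance gap at some value in $(0,1/4]$, and write $\ell=\ln(1/\delta)$ with $\delta\le1/100$. Up to logarithmic factors, the worst-case bounds are as follows.

| Method or model | Total number of samples |
|---|---|
| PBR (Section 2.3) | $O(K\ell w^2)$ |
| Uniform convergence (Section 2.3) | $O(K\ell+Kw)$ |
| Chain race, comparisons only (Theorem 2) | $O(K\ell+(K\ell)^{1/3}w^{2/3})$ |
| Any algorithm, even seeing the outcomes (Theorem 3) | $\Omega(K\ell+(K\ell)^{1/3}w^{2/3})$ |
| Any algorithm comparing each outcome once (Theorem 4) | $\Omega(K\ell w^2)$ |

In this worst-case sense, comparisons are as good as full observations. Moreover, incomparability costs only logarithmic factors once $K\ell\ge w$.

The exponents have a simple explanation. For $n\le w$, a sample of size $n$ may meet only a fraction $n/w$ of the chains that make up the order. We show that it nevertheless yields a monotone score that separates good from bad options by roughly $n/w$. Racing on this score costs $K\ell(w/n)^2$ samples, and balancing the two costs gives the rate. The difficulty is that the chains are unknown, and that the few informative comparisons can be hidden among many uninformative ones. We overcome this by counting weighted *chains* of sample points below an outcome, where the Mann-Whitney statistic counts single points.

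Section 2 fixes the setting. The race is described in Section 3, and its scores are constructed and analyzed in Section 4. Section 5 gives the lower bound, Section 6 treats outcomes that cannot be reused, and Section 7 reviews earlier work. Proofs are in the appendix.

## 2. Problem Setting and Terminology

### 2.1. Partially Ordered Outcomes

Let $\Omega$ be a measurable space with a measurable, reflexive and transitive relation $\preceq$. A *chain* is a set of pairwise comparable outcomes. We say that $\Omega$ has *width at most $w$* if it can be partitioned into $w$ measurable chains. For countable $\Omega$, this means that no $w+1$ outcomes are pairwise incomparable (Dilworth, 1950). The cardinality of $\Omega$ plays no role below.

An *up-set* is a measurable set $U$ such that $x\in U$ and $x\preceq y$ imply $y\in U$. A *score* is a measurable nondecreasing function $f:\Omega\to[0,1]$, and $Pf$ is its mean under a law $P$.

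The law $P$ *dominates* $Q$, written $P\succeq Q$, if there is a coupling $X\sim P$, $Y\sim Q$ with $X\succeq Y$ almost surely. For closed partial orders on Polish spaces, this is equivalent to $Pf\ge Qf$ for all scores (Strassen, 1965). We measure the strength of dominance by

$$\operatorname{gap}(P,Q)=\sup_{U}\,\big(P(U)-Q(U)\big)=\sup_f\,(Pf-Qf).$$

The two suprema agree because $f=\int_0^1\mathbb I\{f>t\}\,dt$.

### 2.2. TKS under Dominance

Option $i\in[K]$ has an unknown law $P_i$ on $\Omega$, and $1\le\kappa<K$. The instance is *separated* if there is a set $I^*$ of $\kappa$ options such that

$$P_i\succeq P_j\quad\text{and}\quad\operatorname{gap}(P_i,P_j)>0\qquad\text{for all }i\in I^*,\ j\notin I^*. \tag{1}$$

Nothing is assumed about two options on the same side. The gap $\varepsilon_i$ of option $i$ is the smallest gap in (1) that involves $i$. The sorted gaps are $\varepsilon_{(1)}\le\dots\le\varepsilon_{(K)}$.

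An algorithm adaptively chooses options and draws independent outcomes from them. Its cost is the number of draws. It is *comparison-based* if all it can do with the outcomes is to ask whether $x\preceq y$ for two outcomes already drawn.

Our algorithm attaches an independent uniform number to every outcome and uses it to order tied outcomes. This preserves width and dominance, and it does not decrease any gap. In Sections 3 and 4 we therefore assume that independent draws are almost surely not tied.

### 2.3. Ranking Procedures and Baselines

PBR works with the quantities

$$y_{i,j}=\tfrac12+\tfrac12\big(\mathbf P(X_j\preceq X_i)-\mathbf P(X_i\preceq X_j)\big),$$

where $X_i\sim P_i$ and $X_j\sim P_j$ are independent. If $P_i\succeq P_j$ with gap $\varepsilon$, then $y_{i,k}\ge y_{j,k}$ for all $k$, and

$$y_{i,j}\ge\tfrac12+\varepsilon^2/(4w).$$

To see this, couple $X\succeq Y$ with laws $P_i,P_j$, and take an independent copy $(X',Y')$. Then $2y_{i,j}-1\ge\mathbf P(Y\preceq Y',\,X\not\preceq Y')$. This event occurs whenever $X,X'\in U$, $Y,Y'\notin U$ and $Y\preceq Y'$ for an up-set $U$. By Cauchy-Schwarz over the chains, its probability is at least $(P_i(U)-P_j(U))^2/(2w)$.

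On a separated instance, $I^*$ is therefore the top-$\kappa$ set of both the Copeland and the sum-of-expectations ranking. The Hoeffding intervals of PBR resolve the pairs in (1) after about $\ell w^2/\varepsilon^4$ samples per option. A margin of order $1/w$ does occur (Appendix A.6).

A second baseline estimates $P_i(U)$ for all up-sets at once. A set shattered by up-sets has no comparable pair, so their VC dimension is at most $w$. Hence $O((w+\log(K/\delta))/\varepsilon^2)$ samples per option suffice.

## 3. The Chain Race

Algorithm 1 keeps a set $A$ of active options and a set $B$ of selected ones. In each round it learns a few scores from a pooled sample and estimates their means on fresh outcomes. The same scores serve all options, so the cost of learning them is shared.

**Algorithm 1** ChainRace$(\kappa,\delta)$

Start with $A=[K]$ and $B=\emptyset$. For each power of two $n\ge2K$, in increasing order, perform $\lceil8\ln K\rceil$ rounds of the following steps.

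1. Set $k=|A|$, $\kappa'=\kappa-|B|$ and $r=\sqrt{\ln(n^5/\delta)/(2\lfloor n/k\rfloor)}$.
2. Draw a sample $Z$ of $n$ outcomes, each from a uniformly random active option.
3. For each admissible $\theta\in\{1/2,1/4,\dots\}$, apply Procedure 2 to the order and to its reverse, obtaining $f$ and $f'$. Let $\mathcal F$ consist of all these $f$ and $1-f'$. If $\mathcal F$ is empty, end the round.
4. Draw $\lfloor n/k\rfloor$ fresh outcomes from each $i\in A$. Compute an estimate $\bar f_i$ of $P_if$ for each $f\in\mathcal F$.
5. Let $a_f$ and $b_f$ be the $\kappa'$th and $(\kappa'+1)$th largest estimates. The score $f$ *selects* $i$ if $\bar f_i>b_f+4r$, and *discards* $i$ if $\bar f_i<a_f-4r$.
6. Take a score that selects or discards the most options. Mark each active pair $(i,j)$ with $\bar f_i-\bar f_j>2r$ as *certified*. Move the selected options from $A$ to $B$, and remove the discarded ones from $A$.
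7. If $|B|=\kappa$, stop with $I=B$. Otherwise, if $|A|+|B|=\kappa$, stop with $I=A\cup B$.

On stopping, return $I$ if all pairs in $I\times([K]\setminus I)$ are certified. Otherwise report failure.

Admissibility and the estimates $\bar f_i$ are defined in the next section. The final check gives the output a meaning even when the instance is not separated.

## 4. Scores and Sample Complexity

### 4.1. Weighting the Chains of a Sample

Let $Z$ be a sample whose size $n\ge4$ is a power of two, and let $L=\log_2n$. Call $\theta\in(0,1]$ *admissible* if $10^{-5}\theta^2n/L\ge1$. In that case, let $m$ be the largest power of two not exceeding $10^{-5}\theta^2n/L$, and put $R=6L/\theta$.

Given weights $\lambda_z>0$ for $z\in Z$, a chain in $Z$ has weight $\prod\lambda_z$, the product being over its elements. The empty chain has weight 1. Define:

- $W$, the total weight of all chains in $Z$;
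- $\rho_z$, the fraction of $W$ contributed by chains containing $z$;
- $g(z)$, the total weight of chains with largest element $z$;
- $G(x)$, for $x\in\Omega$, the total weight of chains whose elements are all $\preceq x$.

Then

$$G(x)=1+\sum_{z\preceq x}g(z),\qquad g(z)=\lambda_z\Big(1+\sum_{z'\prec z}g(z')\Big)=\frac{\lambda_z}{1+\lambda_z}G(z). \tag{2}$$

This recursion and its counterpart for the reversed order give $W$ and all $\rho_z$ in $O(n^2)$ operations.

**Procedure 2** ChainScore$(Z,\theta)$

1. Set $\lambda_z=1/n$ for all $z\in Z$.
2. While some $z$ has $\lambda_z<m/n$ and $\rho_z<4/(\theta n)$, double $\lambda_z$.
3. Let $h(z)$ be $(n/m)g(z)$, rounded down to an integer power of two.
4. For a list $S=(s_1,\dots,s_m)$ of *pivots*, drawn independently and uniformly from $Z$, define
$$H_S(x)=1+\sum_{t=1}^m h(s_t)\,\mathbb I\{s_t\preceq x\}.$$
5. Return $f(x)=\mathbb E_S[\ln H_S(x)]/R$.

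The expectation need not be computed. To obtain $\bar f_i$, we average $\ln H_S(x)/R$ over the fresh outcomes $x$ of option $i$, using a new list $S$ for each outcome.

Call $z$ *saturated* if its final weight is $m/n$. The *share* of an up-set $U$ at $x$ is

$$\pi_U(x)=\frac1{G(x)}\sum_{z\in Z\cap U,\ z\preceq x}g(z).$$

When this share is large, $\ln G$ drops on every downward move from $x$ that leaves $U$. The weights make the share large at most unsaturated points, for all up-sets simultaneously.

**Lemma 1.** *Procedure 2 performs at most $n\log_2m$ doublings. At the end, $W\le W_0:=\exp(1+4\theta^{-1}\log_2m)$, and every up-set $U$ satisfies*

$$\sum_{z\in Z\cap U\ \mathrm{unsaturated}}\big(1-\pi_U(z)\big)\le\frac{\theta n}{4}.$$

From (2) and $1/n\le\lambda_z\le m/n\le1$ we obtain

$$\frac1m\le h(z)\le G(z)\le W_0,\qquad h(z)\ge\frac{G(z)}4\ \text{ for saturated }z. \tag{3}$$

Thus $1\le H_S\le1+mW_0\le e^R$. Since $H_S$ is nondecreasing, $f$ is a score.

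### 4.2. The Advantage of the Chain Score

The following result is the core of the paper. It applies even when $n$ is much smaller than $w$.

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. Let $\Omega$ have width at most $w$, and let $\theta$ be admissible for $n$. Let $\mu,P,Q$ be laws with $P\le8\mu$ as measures, $P\succeq Q$ and $\operatorname{gap}(P,Q)>8\theta$. If $Z$ consists of $n$ independent draws from $\mu$, then with probability at least $1-\exp(-\theta^2n/40000)$ the output of Procedure 2 satisfies*

$$Pf-Qf\ \ge\ c_1\min\Big\{\frac{\theta^2}{L},\ \frac{n\theta^6}{wL^3}\Big\}.$$

### 4.3. Mixtures of Options

A single option contributes too little to the pooled law for the condition $P\le8\mu$ to be guaranteed. We therefore apply Theorem 1 to mixtures of options. Different pairs may owe their gaps to different up-sets, so it is not obvious that a gap survives mixing. It does, with a loss that is independent of the number of components.

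**Lemma 2.** *There is an absolute constant $c_2>0$ with the following property. Let $\Omega$ have width at most $w$, and put $\varepsilon'=c_2\varepsilon^2/\ln(2w/\varepsilon)$. If $P$ dominates each of finitely many laws with gap at least $\varepsilon$, then it dominates every mixture of them with gap at least $\varepsilon'$. If each of them dominates $P$ with gap at least $\varepsilon$, then so does every mixture, with gap at least $\varepsilon'$.*

Some dependence on $w$ is necessary. Let $P$ be uniform on $\{0,1\}^d$ with the coordinatewise order, and let $Q_j$ be $P$ conditioned on $x_j=0$. Each gap is $1/2$, but the uniform mixture of the $Q_j$ is within total variation distance $1/(2\sqrt d)$ of $P$.

### 4.4. Sample Complexity of the Race

**Theorem 2.** *Let $\delta\le1/e$ and $\ell=\ln(1/\delta)$. Algorithm 1 is comparison-based, and its number of operations is polynomial in its number of draws.*

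*(a) On a separated instance of width at most $w$, with probability at least $1-\delta$ it returns $I^*$ after at most $C\,\Phi\ln^8\Phi$ draws, where $C$ is an absolute constant and*

$$\Phi=\max_{1\le k\le K}\ \frac{k\ell+(k\ell)^{1/3}w^{2/3}}{\varepsilon_{(k)}^{8}}.$$

*(b) On any instance, separated or not, it returns a set containing an option dominated by an unselected option with probability at most $\delta$.*

In particular, if all gaps are at least $\varepsilon$, then $\Phi\le\varepsilon^{-8}\big(K\ell+(K\ell)^{1/3}w^{2/3}\big)$.

## 5. A Matching Lower Bound

Let $\Omega_w=[w]\times\mathbb Z$, with $(c,u)\preceq(c',u')$ if and only if $c=c'$ and $u\le u'$. This order has width $w$. It embeds in the Pareto order of the plane, as $w$ short increasing segments placed along a decreasing line.

**Theorem 3.** *Let $1\le\kappa<K$, $w\ge1$ and $\delta\le1/100$. Consider an algorithm that may know $\Omega_w$ and observe the outcomes themselves. Suppose that, on every separated instance on $\Omega_w$ with all gaps at least $1/4$, it returns $I^*$ within $n$ draws with probability at least $1-\delta$. Then*

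$$n\ \ge\ \max\Big\{\frac{K\ell}{2},\ \frac{(K\ell)^{1/3}w^{2/3}}{38}\Big\}.$$

For every fixed $\varepsilon\le1/4$, Theorems 2 and 3 determine the worst-case sample complexity over separated instances with gaps at least $\varepsilon$, up to a power of its logarithm. This holds jointly in $K$, $w$ and $\delta$, and for every $\kappa$.

## 6. A Special Case

In the usual dueling protocol, the learner names two options, one fresh outcome of each is drawn, and only the result of their comparison is reported. The result is a win, a loss, a tie or incomparability. This is the special case of our model in which no outcome is compared twice.

**Theorem 4.** *Let $w\ge2$. If an algorithm as in Theorem 3 is restricted to $n$ such duels, then $n\ge K\ell(w-1)^2/8$.*

No sampling strategy within the dueling protocol can therefore remove the quadratic dependence on the width. For two options, a fixed gap and fixed confidence, reusing outcomes reduces the cost to about its cube root.

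## 7. Related Work

The model is due to Busa-Fekete et al. (2013). Rank statistics for partially ordered responses were studied earlier by Rosenbaum (1991). Xu et al. (2019) consider bandits with totally ordered qualitative outcomes, and Arnold et al. (2026) construct sequential tests of stochastic dominance.

Most work on preference-based selection uses the dueling protocol; see Bengs et al. (2021) for a survey. Recent results concern top-$k$ identification under latent utilities (Goldberger & Rudi, 2026) and Condorcet winners (Saad et al., 2026). Theorem 4 applies to any method in that protocol that solves our problem. Daskalakis et al. (2011) and Audiffren & Ralaivola (2017) study selection when the options themselves are partially ordered. In our setting, the width belongs to the outcome space and may far exceed $K$.

Our exponents are familiar from distribution testing. Testing equality of two laws on $N$ points at constant distance takes order $N^{2/3}$ samples (Batu et al., 2013; Chan et al., 2014). A factor $K^{1/3}$ appears for collections of $K$ laws (Levi et al., 2013), and a factor $\ell^{1/3}$ at high confidence (Diakonikolas et al., 2021). Our lower bound borrows from this literature the idea of hiding light elements among heavy ones, in a randomized form close to that of Diakonikolas & Kane (2016). Their upper bounds count repeated values. They do not apply here, since outcomes need never repeat, the chains are not observed, and the direction of a difference must be found. We know of no earlier guarantee for this problem that is sublinear in the width.

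Several ingredients of the upper bound have precedents. Goldman et al. (1995) study weak learning from fewer samples than the VC dimension. Kahn & Kim (1995) weight the elements of a poset by an entropy criterion in order to sort it. Our doubling rule is a multiplicative weights argument (Arora et al., 2012), and the deviation bound is a sample compression argument (Floyd & Warmuth, 1995). Spending equal budgets on shrinking sets of options follows Karnin et al. (2013).

## 8. Conclusion and Future Work

Under stochastic dominance with a fixed gap, the worst-case cost of top-$\kappa$ selection on orders of width $w$ is $K\ell+(K\ell)^{1/3}w^{2/3}$ up to logarithmic factors, and comparisons of reusable outcomes attain it.

The optimal dependence on the gaps remains open. We have not optimized the exponent 8, the logarithms or the constants, and a practical version would need much smaller constants. It would also be useful to know how many comparisons are required, and how the rate changes when dominance holds only approximately.

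## Appendix A. Proofs

### A.1. Proof of Lemma 1

Each weight is doubled at most $\log_2m$ times. Initially $W\le(1+1/n)^n\le e$. Doubling $\lambda_z$ multiplies $W$ by $1+\rho_z\le\exp(4/(\theta n))$. Hence $W\le W_0$.

Draw a chain $\mathcal C$ with probability proportional to its final weight, and fix $z\in Z\cap U$. Given $z\in\mathcal C$, the part of $\mathcal C$ strictly below $z$ is distributed proportionally to weight among the chains strictly below $z$. These have total weight $G(z)-g(z)$.

Such a chain avoids $U$ exactly when it is empty or its largest element lies outside $U$. The chains that do so have total weight $G(z)(1-\pi_U(z))$. Therefore

$$\mathbf P(z\text{ is the least element of }\mathcal C\cap U)\ge\rho_z\big(1-\pi_U(z)\big).$$

These events are disjoint for different $z$, so the right-hand sides sum to at most 1. At termination, every unsaturated $z$ has $\rho_z\ge4/(\theta n)$, which gives the claim. ∎

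### A.2. Proof of Theorem 1

**Step 1: Reduction to shares.** Fix a coupling $X\succeq Y$ of $P$ and $Q$, and an up-set $U$ with $P(U)-Q(U)\ge8\theta$. The event $\{X\in U,\ Y\notin U\}$ has probability $P(U)-Q(U)$. Let $\alpha$ be the law of $X$ restricted to this event and scaled down to total mass $\theta$. The scaling factor is at most $1/8$, so $\alpha\le\mu$. Thus $\alpha$ has a density $a:\Omega\to[0,1]$ with respect to $\mu$ that vanishes outside $U$.

Put

$$\varphi_S(x)=\frac1{H_S(x)}\sum_t h(s_t)\,\mathbb I\{s_t\in U,\ s_t\preceq x\}.$$

On the event above, every pivot below $Y$ lies below $X$ and outside $U$. Hence $H_S(Y)\le(1-\varphi_S(X))H_S(X)$, and so $\ln H_S(X)-\ln H_S(Y)\ge\varphi_S(X)$. Off the event, this difference is nonnegative. Consequently,

$$R\,(Pf-Qf)\ \ge\ \Gamma:=\mathbb E_S\int\varphi_S\,d\alpha. \tag{4}$$

Let $S'$ be a random list of $m-1$ pivots. By symmetry among the pivots,

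$$\mathbb E_S\,\varphi_S(x)=\frac mn\sum_{z\in Z\cap U,\ z\preceq x}\mathbb E_{S'}\frac{h(z)}{h(z)+H_{S'}(x)}. \tag{5}$$

Also $\mathbb E_{S'}H_{S'}(x)\le G(x)$, because $h\le(n/m)g$.

**Step 2: Blocks.** Put $\eta=\theta/(400wR)$. On each of the $w$ chains $D$ that partition $\Omega$, consider $t(x)=\alpha\{x'\in D:x'\preceq x\}$. Under $\alpha$ restricted to $D$, this function is uniformly distributed on $[0,\alpha(D)]$. Indeed, after normalization its $p$th moment is the probability that the first of $p+1$ independent draws is the largest, which is $1/(p+1)$.

Cutting at the multiples of $\eta$ divides $D$ into consecutive *full blocks* of $\alpha$-mass $\eta$ and a remainder of smaller mass. If $x$ lies in a block that is followed by a full block, denote the latter by $N(x)$. All points of $N(x)$ lie above $x$.

Let $H:\Omega\to[1,e^R]$ be nondecreasing. Call $x$ *steep* for $H$ if $N(x)$ is undefined, or if the $\alpha$-average of $H$ on $N(x)$ exceeds $2H(x)$. Let $\psi_H$ be the indicator of the steep points.

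In one chain, the points with $N(x)$ undefined have mass at most $2\eta$. If any other block contains a steep point, then $H$ more than doubles across that block and the next. This can happen for at most $R/\ln2$ blocks of each parity. Therefore

$$\int\psi_H\,d\alpha\le w\eta\,(2+2R/\ln2)\le4w\eta R=\theta/100. \tag{6}$$

**Step 3: Uniform deviations.** A *candidate* is a list of $m$ or $m-1$ indices in $[n]$, each with a weight that is a power of two in $[1/m,W_0]$. Taking the indexed sample points as pivots, a candidate defines functions $H$, $\varphi$ and $\psi_H$ as above, with $1\le H\le e^R$. By (3), every list $S$ or $S'$ with its weights $h$ is a candidate. There are at most $2R$ possible weights, and hence at most $2(2nR)^m$ candidates.

Fix a candidate, and let $u$ be one of the $[0,1]$-valued functions $a$, $a\varphi$ and $a\psi_H$. Condition on the indexed points, of which there are at most $m\le\theta n/200$. Then $u$ is fixed, and the other points are independent with law $\mu$. By Hoeffding's inequality,

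$$\Big|\sum_{z\in Z}u(z)-n\int u\,d\mu\Big|\le\frac{\theta n}{100} \tag{7}$$

except with probability $2\exp(-\theta^2n/20000)$.

Admissibility gives $R\le n/20$. So (7) holds for all candidates and all three functions, except with probability at most

$$10(2nR)^m e^{-\theta^2n/20000}\le n^{2m}e^{-\theta^2n/20000}\le e^{-\theta^2n/40000}.$$

Assume from now on that it does. Since $\sum_z a(z)\ge0.99\,\theta n$, one of the next two steps applies.

**Step 4: The unsaturated points have $\sum a(z)\ge\theta n/2$.** Apply Jensen's inequality to (5). Using $h(z)\le G(z)\le G(x)$ for $z\preceq x$, and $(m/n)h(z)\ge g(z)/2$, we get

$$\mathbb E_S\,\varphi_S(x)\ge\pi_U(x)/4 .$$

Since $a\le1$ and $a$ vanishes outside $U$, Lemma 1 gives

$$\sum_z a(z)\pi_U(z)\ge\theta n/2-\theta n/4=\theta n/4.$$

Thus $\mathbb E_S\sum_z a(z)\varphi_S(z)\ge\theta n/16$, and (7) yields $\Gamma\ge\theta/16-\theta/100\ge\theta/20$.

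**Step 5: The saturated points have $\sum a(z)\ge0.49\,\theta n$.** Write $H=H_{S'}$. Every $z\in Z$ satisfies

$$\int_{x\succeq z}\frac{h(z)}{h(z)+H(x)}\,d\alpha(x)\ \ge\ \eta\Big(\frac{h(z)}{h(z)+2H(z)}-\psi_H(z)\Big).$$

If $z$ is steep, the right-hand side is negative. Otherwise, restrict the integral to $N(z)$ and apply Jensen's inequality.

For saturated $z$, Jensen's inequality and (3) give

$$\mathbb E_{S'}\frac{h(z)}{h(z)+2H(z)}\ge\frac{h(z)}{h(z)+2G(z)}\ge\frac19.$$

By (6) and (7), $\sum_z a(z)\psi_H(z)\le\theta n/50$ for every $S'$.

Now integrate (5) against $\alpha$. All terms are nonnegative, so we may keep only the saturated points and multiply the term of $z$ by $a(z)$. This gives

$$\Gamma\ge\frac{m\eta}{n}\Big(\frac{0.49\,\theta n}{9}-\frac{\theta n}{50}\Big)\ge\frac{m\eta\theta}{30}=\frac{m\theta^2}{12000\,wR}.$$

In either case the theorem follows from (4), $R=6L/\theta$ and $m\ge10^{-5}\theta^2n/(2L)$. ∎

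### A.3. Proof of Lemma 2

Let $P\succeq Q_j$ with gap at least $\varepsilon$ for every $j$, and let $\bar Q$ be a mixture of the $Q_j$. Mixing the couplings shows that $P\succeq\bar Q$.

Apply Theorem 1 with $\mu=P$ and $\theta=\varepsilon/16$. Choose the least power of two $n$ for which $\theta$ is admissible, $n\theta^4\ge wL^2$, and the failure probability is at most $1/2$. Then $L=O(\ln(2w/\varepsilon))$.

The random score $f$ does not depend on $j$. For each $j$, the difference $Pf-Q_jf$ is always nonnegative, and it is at least $c_1\theta^2/L$ with probability at least $1/2$. Hence $\mathbb E[Pf-\bar Qf]\ge c_1\theta^2/(2L)$, which is therefore a lower bound on $\operatorname{gap}(P,\bar Q)$.

The second assertion follows by reversing the order. ∎

### A.4. Proof of Theorem 2

Procedure 2 and the evaluation of $H_S$ use only comparisons. The bound on the number of operations follows from Lemma 1 and (2).

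**Accuracy of the estimates.** Given the past and $Z$, each $\bar f_i$ is an average of $\lfloor n/k\rfloor$ independent $[0,1]$-valued variables with mean $P_if$. By Hoeffding's inequality, it is within $r$ of this mean except with probability $2\delta/n^5$.

For a given $n$ there are at most $2n$ rounds, $n$ scores per round and $n/2$ options. Summing over $n$ shows that the event $\mathcal E$ on which all estimates are within their radii has probability at least $1-\delta/2$.

On $\mathcal E$, a certified pair $(i,j)$ has $P_if>P_jf$ for some score $f$. So $P_j$ does not dominate $P_i$. This proves (b).

**Correctness.** Let the instance be separated. Call the options in $I^*$ good and the others bad. Assume that $\mathcal E$ holds and that all decisions so far are correct. Then exactly $\kappa'$ active options are good, and under every score their means are at least those of the bad options. Hence

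$$\Big|a_f-\min_{i\in A\text{ good}}P_if\Big|\le r,\qquad\Big|b_f-\max_{j\in A\text{ bad}}P_jf\Big|\le r. \tag{8}$$

If $j$ is discarded, then $\bar f_j<a_f-4r\le\bar f_i-2r$ for every active good $i$. So $j$ is bad, and all these pairs $(i,j)$ are certified. Symmetrically, a selected option is good and is certified against every active bad option.

When the race stops, all good options have been selected or all bad options have been discarded. Each good-bad pair was certified in the first round that removed one of its members. The race therefore returns $I^*$.

**Progress.** Let $n$ be the least power of two with $n\ge2K$ and $n/L^3\ge C_1\Phi\ln^4\Phi$, where $C_1$ is a large absolute constant. Then $n=O(\Phi\ln^7\Phi)$. Consider a round with this $n$ that starts with $k$ active options after correct decisions only.

Put $\varepsilon=\varepsilon_{(\lceil k/2\rceil)}$. At least $k/2$ active options have gap at least $\varepsilon$. So some set $J$ of at least $k/4$ of them lies on one side of $I^*$. We treat the case that $J$ is good. The other case follows by reversing the order, since the race uses both orientations.

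Take $\varepsilon'$ from Lemma 2, and a power of two $\theta\in[\varepsilon'/32,\varepsilon'/16]$. Since $\ln(2w/\varepsilon)=O(\ln\Phi)$, we have

$$n\ \ge\ C_2L^3\theta^{-4}\big(k\ell+(k\ell)^{1/3}w^{2/3}\big), \tag{9}$$

where $C_2$ can be made arbitrarily large through $C_1$. In particular, $\theta$ is admissible.

Let $\gamma$ be the lower bound in Theorem 1. We have $r^2\le6k\ell L/n$. The two terms of (9) give, respectively,

$$\Big(\frac{\theta^2}{L}\Big)^2\ge C_2\frac{k\ell L}{n},\qquad\Big(\frac{n\theta^6}{wL^3}\Big)^2\ge C_2^3\frac{k\ell L}{n}.$$

Thus $\gamma>6r$ when $C_2$ is large.

Let $\mu$ be the uniform mixture of the active laws. For $J'\subseteq J$ with $|J'|\ge k/8$, the uniform mixture $P_{J'}$ satisfies $P_{J'}\le8\mu$. By Lemma 2, it dominates every active bad $P_j$ with gap at least $\varepsilon'>8\theta$. By Theorem 1, the score $f$ built for $\theta$ satisfies

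$$P_{J'}f-P_jf\ge\gamma\qquad\text{for all such }J'\text{ and }j, \tag{10}$$

except with conditional probability $k2^k\exp(-\theta^2n/40000)$. By (9), this is at most $\delta/(4n)$.

Let $v$ be the largest mean of $f$ among the active bad options. Fewer than $k/8$ members of $J$ have $P_if<v+\gamma$, since otherwise they would form a set $J'$ violating (10). On $\mathcal E$, by (8), every other member of $J$ satisfies

$$\bar f_i\ge v+\gamma-r\ge b_f+\gamma-2r>b_f+4r.$$

So $f$ selects at least $k/8$ options, and the score actually used removes at least as many.

There are $T=\lceil8\ln K\rceil\le2n$ rounds with this $n$, and $K(7/8)^T<1$. With probability at least $1-\delta$, the race thus returns $I^*$ by the end of these rounds. A round with sample size $n'$ uses at most $2n'$ draws, so the total is at most $4nT=O(\Phi\ln^8\Phi)$. ∎

### A.5. Proof of Theorem 3

We use the following standard fact (Kaufmann et al., 2016). If an event has probability at least $1-\beta$ under one law and at most $\beta\le1/2$ under another, then the Kullback-Leibler divergence of the first law from the second is at least $\ln(1/(2.4\beta))$. Since $\delta\le1/100$, this is at least $0.8\,\ell$ for $\beta=\delta$, and at least $\ell/2$ for $\beta=4\delta$.

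By truncating and padding, we may assume that the algorithm makes exactly $n$ draws. By reversing the order and taking complements, we may assume that $\kappa\le K/2$.

Assign *levels* to the options: $\sigma(i)=3$ for $i<\kappa$, $\sigma(\kappa)=2$, and $\sigma(j)=1$ for $j>\kappa$. For each of the at least $K/2$ options $j>\kappa$, let $\sigma^j$ be obtained by raising $j$ to level 3. In the instances below, higher levels dominate lower ones. So $\sigma$ and $\sigma^j$ give separated instances with different answers.

**The first term.** Let an option of level $l$ be Bernoulli with parameter $l/4$ on two points of one chain. By the chain rule, the divergence between the transcripts under $\sigma$ and $\sigma^j$ is $\frac12\ln3$ times the expected number of draws from $j$ under $\sigma$. Summing over $j$ gives $\frac n2\ln3\ge0.4K\ell$. Hence $n\ge K\ell/2\ge\ell$.

**A random instance.** If $n>w/80$, then $n\ge(K\ell/2)^{1/3}(w/80)^{2/3}$, which implies the second bound. So assume that $b:=8n/w\le1/10$.

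Independently for each chain $c\in[w]$, declare it *heavy* with probability $b$ and *light* otherwise. Set $v_c=1$ for a heavy chain and $v_c=b$ for a light one. Give each chain an independent offset $u_c$, uniform on $\{1,\dots,M\}$, where $M\ge n/\delta$.

A draw from option $i$ picks a chain $c$ with probability proportional to $v_c$ and returns $(c,u_c+l)$. If $c$ is light, $l$ is the level of $i$. If $c$ is heavy, $l$ is a fresh uniform element of $\{1,2,3\}$.

A higher level dominates a lower one, with gap equal to the total probability of the light chains. By the Chernoff bound, there are at most $2bw$ heavy chains, except with probability $e^{-8n/3}\le\delta$. In that case the gap is at least $(1-2b)/(3-2b)>1/4$.

**A more informative experiment.** Draw independent counts $s_c\sim\mathrm{Poisson}(v_c)$. Form a uniformly shuffled list $c_1,\dots,c_N$ with $s_c$ copies of each $c$. Given the $v_c$ and $N$, its entries are independent with probabilities proportional to $v_c$. Since $\sum_c v_c\ge8n$, we have $N\ge n$ except with probability $e^{-8n}(8e)^n\le\delta$.

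The learner receives the list in advance. At each step $t\le N$ it names an option $i_t$, and a level $l_t$ is generated for that option in chain $c_t$ by the rule above. This level is shown if and only if $s_{c_t}\ge2$.

The learner can simulate the original algorithm. It draws the offsets itself and supplies $(c_t,u_{c_t}+l_t)$, using 2 in place of any hidden level. The offset of a chain with a hidden level is used only once, so each substitution costs at most $1/M$ in total variation. After step $n$ the learner names arbitrary options, and if $N<n$ it answers arbitrarily. Under $\sigma$ and under each $\sigma^j$, it is correct with probability at least $1-4\delta$.

**The divergences.** The law of the list does not depend on the levels. Given the list, the types of the chains are independent, and the odds that $c$ is light are $(1-b)e^{1-b}b^{s_c-1}$.

For $s_c\ge2$, let $A_c(\sigma)$ indicate that $l_t=\sigma(i_t)$ at every step with $c_t=c$. Given the list and the learner's own randomness, the likelihood of the shown levels is

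$$\prod_{c:\,s_c\ge2}\big(1+q_cA_c(\sigma)\big),\qquad q_c=3^{s_c}(1-b)e^{1-b}b^{s_c-1}\le25b,$$

times a factor that does not depend on $\sigma$. The divergence between the transcripts under $\sigma$ and $\sigma^j$ is therefore

$$D_j=\mathbb E_\sigma\sum_{c:\,s_c\ge2}\ln(1+q_c)\,\big(A_c(\sigma)-A_c(\sigma^j)\big).$$

Condition on the list and on the type of $c$. If $c$ is heavy, each of its levels is uniform given the past and the option named. Both indicators then have mean $3^{-s_c}$, however the options are chosen, so their contributions cancel. If $c$ is light, their difference indicates that option $j$ was named at some step in chain $c$. This happens for at most $s_c$ options $j$.

For $s\sim\mathrm{Poisson}(b)$ we have $\mathbb E[s\,\mathbb I\{s\ge2\}]\le\mathbb E[s(s-1)]=b^2$. Hence

$$\frac K2\cdot\frac\ell2\ \le\ \sum_{j>\kappa}D_j\ \le\ 25wb^3=\frac{12800\,n^3}{w^2}.$$

So $n^3\ge K\ell w^2/51200$, and $51200<38^3$. ∎

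### A.6. Proof of Theorem 4

Use the reductions and the levels $\sigma,\sigma^j$ of A.5. With probability $1/2$, an option returns a uniform point of $\{1\}\times\{1,2,3\}$. Otherwise it returns $(c,l)$, where $c$ is uniform on $\{2,\dots,w\}$ and $l$ is its level. A higher level dominates a lower one with gap $1/2$.

In any duel, the first chain contributes probability $1/12$ to each of win, loss and tie. With probability $p=1/(4(w-1))$, both outcomes lie in the same one of the other chains, and the levels determine the result. In all remaining cases the outcomes are incomparable. In particular, $|y_{i,j}-1/2|=p/2$ for options of different levels.

Raising the level of $j$ affects only duels involving $j$. In each of them it moves mass at most $p$ between two results of probability at least $1/12$. The divergence of such a duel is at most the $\chi^2$ divergence, which is at most $24p^2$.

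Each duel involves at most two options. Summing the transcript divergences over $j>\kappa$ gives $48np^2\ge0.4K\ell$. Hence $n\ge K\ell(w-1)^2/8$. ∎
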